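# LOG-OPTIMAL PORTFOLIOS FOR TOTALISATOR WAGERS WITH PLACE AND SHOW POOLS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A gambler who bets into a totalisator changes the dividends, and Kelly's problem ceases to be concave. We treat this problem for combinations of pools, including the Place and Show pools of Hausch, Ziemba and Rubinstein. For known public stakes and no minimum dividend we give two explicit conditions under which local optima are global, and an example with a false optimum. With a minimum dividend, and a fixed number of pools with fixed rules, we determine how well the optimal growth rate can be approximated. There is always a polynomial-time approximation scheme, even for uncertain public stakes. There is a fully polynomial scheme if the public stakes are known and some optimal portfolio keeps all dividends above the minimum. Without this last assumption the problem is strongly NP-hard, even for a single Place pool.

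KEYWORDS: Log-optimal, Kelly, totalisator, pari-mutuel, Place, Show, Kuhn-Tucker, complexity.

## 1. INTRODUCTION

Suppose that a gambler distributes funds among the bets available on a race, and let the random variable $X$ be the gambler's wealth once the race has been run. The portfolio is *log-optimal* if it maximises the expected growth rate

$$R=E(\ln X). \tag{1}$$

See [1] for the properties which justify this criterion. Kelly [8] found the log-optimal portfolio of win bets, and O'Brian [9] found it for any system of bets with a tree structure, such as win, Exacta and Trifecta bets taken together.

Two features of a real racetrack lie outside these solutions. Place and Quinella bets do not fit into the tree, and the returns are not fixed. A totalisator divides each pool among the winning tickets, so every stake alters every dividend in its pool. The first feature alone still leaves a concave maximisation problem. The second destroys concavity, and with it the guarantee that a solution of the Kuhn-Tucker conditions is optimal.

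Isaacs [6] allowed for the gambler's effect on the dividends in maximising expected profit from a win pool. Hausch, Ziemba and Rubinstein [5] formulated the log-optimal problem for the North American *Place* and *Show* pools, which pay on the first two and the first three finishers. Their model underlies the well-known 'Dr Z' system. Kallberg and Ziemba [7] studied the concavity of such models, and proposed taking logarithms of the ticket totals as variables. For a pool with one winning ticket this gives a convex program, as used by Deza, Huang and Metel [2]. For Place and Show pools the substitution leaves terms of the wrong sign. We know of no earlier guarantee of global optimality for these pools, or result on their computational complexity.

Our first two results concern the model of [5], enlarged by any number of other pools and fixed-odds bets. The public's stakes are known and there is no minimum dividend.

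* A Kuhn-Tucker point is globally optimal if, for every placed runner in every outcome, the net odds multiplied by the public's share of the money on that runner are at least the track's take (Theorem 1).
* An explicit inequality between the public's stakes and a limit on the gambler's stake makes the whole problem convex in logarithmic variables, whatever the probabilities (Theorem 2).

Some condition is needed, since the model can have a strict local maximum which is not global.

Real tracks also guarantee a minimum dividend. When the guarantee takes effect there is said to be a *minus pool*; see [4] for the opportunities this creates. For a fixed number of pools with fixed rules, minus pools account for the computational hardness in the following sense.

* If the public's stakes are known and an optimal portfolio keeps all dividends above the minimum, then the optimal growth rate can be attained within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. With neither assumption, it can be attained in polynomial time for each fixed $\varepsilon$ (Theorem 3).
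* If minus pools are allowed, polynomial dependence on $1/\varepsilon$ is impossible unless P = NP, even for one Place pool with known public stakes (Theorem 4).

We begin with an identity from which the first two theorems follow, then consider computation, and finish with examples.

## 2. FORMULATION OF THE TOTALISATOR PROBLEM

Let $\Omega$ be a finite set of outcomes, each of positive probability. A *pool* offers a finite set of tickets, and each outcome determines a set $W$ of $k$ winning tickets, where $k$ is less than the number of tickets. The track keeps a fraction $\tau\in(0,1)$ of the pool, called the *take*, and we put $\rho=1-\tau$. These data may differ between pools, but we omit the pool from the notation. We write

* $b_j>0$ for the public's stake on ticket $j$, and $B=\sum_j b_j$;
* $s_j\ge0$ for the gambler's stake, and $S=\sum_j s_j$;
* $t_j=b_j+s_j$ and $M=B+S$ for the final totals;
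* $\beta_j=b_j/t_j$ and $u_j=s_j/t_j$ for the shares of the public and the gambler.

A subscript $W$ denotes summation over $W$. The *dividend*, or return per unit staked on $j\in W$, is

$$D_j=\kappa+\frac{N}{kt_j},\qquad N=\rho M-\kappa t_W, \tag{2}$$

where $\kappa$ is 0 or 1.

In an *equal-split* pool $\kappa=0$, and the amount $\rho M$ is divided into $k$ equal parts. In a *profit-split* pool $\kappa=1$: winning stakes are refunded first and the remainder is divided. This is the rule for Place and Show in [5]. The rules agree when $k=1$, so we count win, Quinella, Exacta and Trifecta pools as equal-split. We ignore the rounding of dividends.

The gambler's gain from the pool is $G=\sum_{j\in W}s_jD_j-S$. We also allow stakes $x_\alpha\ge0$ on fixed-odds bets with arbitrary returns $Z_\alpha\ge0$, which include those of [9]. With initial funds $w$,

$$X=w+\sum_\alpha x_\alpha(Z_\alpha-1)+\sum_{\text{pools}}G .$$

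A *portfolio* is a choice of stakes with total at most $w$ and with $S\le L$ in each pool. Here $L\in(0,w]$ is a given limit for that pool, and $L=w$ imposes no further restriction. We set $R=-\infty$ unless $X>0$ in all outcomes.

A portfolio is a *Kuhn-Tucker point* if $R$ is finite there and has derivative at most zero in every feasible direction. Every local maximum with finite $R$ is such a point.

Put

$$\theta_j=\frac{\beta_j}{k},\qquad \sigma=\sum_{j\in W}\theta_j ,$$

so that $0<\sigma\le1$ and $1-\sigma=u_W/k$. Then

$$G=\kappa s_W-S+N(1-\sigma)=B-\kappa b_W-\tau M-\sigma N. \tag{3}$$

For a profit-split pool, differentiation gives

$$\frac{\partial G}{\partial s_j}=\begin{cases}\dfrac{Nb_j}{kt_j^2}-\tau(1-\sigma)&\text{if }j\in W,\\[2mm] \rho(1-\sigma)-1&\text{if }j\notin W.\end{cases} \tag{4}$$

A *minimum dividend* replaces $D_j$ by $\max(D_j,1+\delta)$, where $\delta>0$. A common value is $\delta=1/20$. Sections 3 and 4 use (2) without this modification. Their optimality statements therefore also apply under a minimum dividend, as comparisons between portfolios which create no minus pool.

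In statements about running time, the outcomes and winning sets are listed explicitly and all numerical data are rational.

## 3. REFORMULATION IN LOGARITHMIC COORDINATES

Following [7], we use coordinates $\ln t_j$, together with the $x_\alpha$. The set of portfolios is convex in these coordinates, since $s_j\ge0$ becomes $\ln t_j\ge\ln b_j$ and each $S$ is a convex function.

Let $P$ and $P'$ be portfolios, and use primes for quantities evaluated at $P'$. Join $P$ to $P'$ by the straight segment in the new coordinates, parametrised by $[0,1]$, and let a dot denote the derivative at $P$. For each pool and outcome define

$$\Phi=G+\dot G-G' .$$

This is the amount by which the gain at $P'$ falls below its tangent approximation at $P$. It can be expressed using

$$a_j=t'_j/t_j,\qquad \varphi(a)=a-1-\ln a .$$

Note that $\varphi(a)\ge0$, with equality only at $a=1$. Write $N=\sum_jc_jt_j$, where $c_j=-\tau$ for the winning tickets of a profit-split pool and $c_j=\rho$ otherwise.

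**Proposition 1.** *We have*

$$\Phi=\tau\sum_jt_j\varphi(a_j)+\sum_{i\in W}\sum_j\theta_ic_jt_j\,\varphi(a_j/a_i). \tag{5}$$

*Moreover $z=\sigma/\sigma'$ satisfies $z\ge\sigma$, and*

$$\Phi=\sum_jt_j\Bigl(\tau\varphi(a_j)+\sigma c_j\varphi(a_j/z)\Bigr)+N\sum_{j\in W}\theta_j\varphi(z/a_j). \tag{6}$$

*Proof.* By (3), apart from a constant, $-G$ is the sum of the monomials $\tau t_j$ and $b_ic_jt_j/(kt_i)$ with $i\in W$. A monomial with value $m$ at $P$ and $ma$ at $P'$ has derivative $m\ln a$, and so contributes $m\varphi(a)$ to $\Phi$. This gives (5).

We have $z\ge\sigma$ because $\sigma'\le1$. Since $\sum_{i\in W}\theta_i/a_i=\sigma'=\sigma/z$, expansion of both sides shows that

$$\sum_{i\in W}\theta_i\varphi(a/a_i)=\sigma\varphi(a/z)+\sum_{i\in W}\theta_i\varphi(z/a_i)$$

for every $a>0$. Put $a=a_j$, multiply by $c_jt_j$ and sum over $j$ to obtain (6). □

For an equal-split pool all terms of (5) are non-negative, so $G$ is concave. When $k=1$ this is the known concavity mentioned in the introduction. For a profit-split pool, each pair of placed runners contributes negative terms to (5). Formula (6) replaces these by one negative term for each placed runner, which can be compared with positive terms belonging to the same runner.

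**Proposition 2.** *If $P$ is a Kuhn-Tucker point then, for every portfolio $P'$,*

$$R(P')\le R(P)-\sum_{\text{pools}}E(\Phi/X).$$

*Proof.* We may assume that $R(P')$ is finite. The segment from $P$ to $P'$ consists of portfolios, so $E(\dot X/X)\le0$. Also $X'=X+\dot X-\sum\Phi$. Hence

$$R(P')-R(P)=E\ln\frac{X'}X\le E\,\frac{X'-X}{X}\le-\sum_{\text{pools}}E(\Phi/X). \qquad\square$$

## 4. SUFFICIENCY OF THE KUHN-TUCKER CONDITIONS

The comparison of terms in (6) rests on the following inequality.

**Proposition 3.** *If $0<\sigma\le1$, $z\ge\sigma$ and $a>0$, then*

$$\sigma\varphi(a/z)\le\varphi(a)+\varphi(z/a).$$

*Proof.* Put $r=a/z$. If $r\le1$ it is enough that

$$\varphi(1/r)-\varphi(r)=1/r-r+2\ln r\ge0 .$$

This holds because the expression vanishes at 1 and has derivative $-(1-1/r)^2$.

If $1\le r\le1/\sigma$ then $\sigma\varphi(r)\le\varphi(r)/r\le\varphi(1/r)$. The last step is the standard inequality $(r+1)\ln r\ge2(r-1)$.

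If $r\ge1/\sigma$ then $a\ge\sigma r\ge1$, so $\varphi(a)\ge\varphi(\sigma r)$. The function

$$\varphi(1/r)+\varphi(\sigma r)-\sigma\varphi(r)$$

is non-negative at $r=1/\sigma$ by the previous case, and its derivative is $(\sigma r-1)/r^2\ge0$. □

We now obtain a test which can be applied to a portfolio found by a local method. It involves only quantities evaluated at that portfolio.

**Theorem 1.** *Assume that there is no minimum dividend. Let $P$ be a Kuhn-Tucker point, and let $q$ be the distribution obtained by weighting the outcome probabilities by $1/X$ and normalising. Suppose that each profit-split pool satisfies at least one of the following conditions at $P$.*

(a) *In every outcome, $\beta_j(D_j-1)\ge\tau$ for all $j\in W$.*

(b) *For all tickets $i\ne j$, we have $q(i,j\in W)\le\rho\,q(i\in W)$.*

*Then $P$ is log-optimal, and every log-optimal portfolio has the same totalisator stakes as $P$.*

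*Proof.* By Proposition 2 it is enough to show, for each pool, that $E_q\Phi\ge0$, with equality only if all $a_j=1$.

For an equal-split pool, (5) gives $\Phi\ge\tau\sum t_j\varphi(a_j)$. For a profit-split pool it gives

$$E_q\Phi=\tau\sum_jt_j\varphi(a_j)+\sum_{i\ne j}\theta_it_j\bigl(\rho\,q(i\in W)-q(i,j\in W)\bigr)\varphi(a_j/a_i),$$

which settles case (b).

Condition (a) says that $N\theta_j\ge\tau t_j$. The terms of (6) belonging to a winning ticket $j$ therefore total at least

$$\tau t_j\bigl(\varphi(a_j)-\sigma\varphi(a_j/z)+\varphi(z/a_j)\bigr),$$

which is non-negative by Proposition 3. A losing ticket contributes $t_j(\tau\varphi(a_j)+\sigma\rho\varphi(a_j/z))\ge0$. Hence $\Phi\ge0$.

If $\Phi=0$, the losing tickets have $a_j=z=1$. Each winning ticket then contributes at least $\tau t_j\varphi(1/a_j)$, so it too has $a_j=1$. □

The next condition can be checked before any optimisation and does not involve the probabilities. Let $\Delta_W$ be the difference between the largest and smallest $b_j$ with $j\in W$.

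**Theorem 2.** *Assume that there is no minimum dividend. Suppose that for each profit-split pool and each outcome*

$$(\rho B-b_W-\tau L)\,(\rho B+\tau b_W-kL)\ \ge\ \frac{\tau k^2}{4}(\Delta_W+L)^2, \tag{7}$$

*with both factors on the left positive. Then $X$ and $R$ are concave on the set of portfolios in logarithmic coordinates. Every Kuhn-Tucker point is log-optimal, and a portfolio with $R$ within $\varepsilon$ of the maximum can be found in time polynomial in the input length and $\ln(1/\varepsilon)$.*

*Proof.* We show that $G$ is concave for each profit-split pool and outcome. At any portfolio,

$$N=\rho B-b_W+\rho S-s_W\ge\rho B-b_W-\tau L>0 .$$

Identity (6) is valid for arbitrary positive $t'_j$. Put $a_j=\exp(hy_j)$, divide by $h^2/2$ and let $h\to0$. With $\bar y=\sum_W\theta_jy_j/\sigma$, we find that minus the Hessian of $G$ is the quadratic form

$$Q=\sum_jt_j\bigl(\tau y_j^2+\sigma c_j(y_j-\bar y)^2\bigr)+N\sum_{j\in W}\theta_j(y_j-\bar y)^2 .$$

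For a losing ticket, minimisation over $y_j$ gives

$$\tau y_j^2+\sigma\rho(y_j-\bar y)^2\ge\frac{\tau\sigma\rho}{\tau+\sigma\rho}\,\bar y^2\ge\tau\sigma\rho\,\bar y^2 .$$

For a winning ticket put $e_j=y_j-\bar y$. Since $\sum_W\beta_je_j=0$ and $t_j=\beta_jt_j+s_j$, we have

$$\sum_Wt_je_j=\sum_W\beta_j(t_j-\ell)e_j+\sum_Ws_je_j$$

for any number $\ell$. Consequently

$$\begin{aligned}Q\ge{}&\tau\bar y^2\bigl(t_W+\sigma\rho(M-t_W)\bigr)+\sum_W\beta_j\Bigl(\frac Nk e_j^2+2\tau\bar y(t_j-\ell)e_j\Bigr)\\&+\tau\sum_W\bigl((1-\sigma)t_je_j^2+2\bar ys_je_j\bigr).\end{aligned} \tag{8}$$

Choose $\ell$ midway between the extreme values of $t_j$ on $W$, so that $|t_j-\ell|\le(\Delta_W+L)/2$. Completing squares and using $\beta_W=k\sigma$, we see that the first sum in (8) is at least

$$-\frac{\tau^2\bar y^2k^2\sigma(\Delta_W+L)^2}{4N}.$$

In the second sum, a term with $s_j=0$ is non-negative. A term with $s_j>0$ is at least $-\bar y^2s_ju_j/(1-\sigma)$. Since $1-\sigma\ge u_j/k$,

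$$\frac{u_j}{1-\sigma}=u_j+\sigma\frac{u_j}{1-\sigma}\le1+k\sigma .$$

Finally,

$$t_W-(1+k\sigma)s_W+\sigma\rho(M-t_W)\ge\sigma\bigl(b_W-kL+\rho(B-b_W)\bigr).$$

Combining these estimates with (7) gives

$$Q\ge\tau\sigma\bar y^2\Bigl(\rho B+\tau b_W-kL-\frac{\tau k^2(\Delta_W+L)^2}{4N}\Bigr)\ge0 .$$

Thus $X$ and $R$ are concave, and Kuhn-Tucker points are optimal.

For the running time, take $\varepsilon\le1/2$. Moving a fraction $\varepsilon$ of the way towards the zero portfolio gives wealth at least $(1-\varepsilon)X+\varepsilon w$. We may therefore add the convex constraints $X\ge\varepsilon w$ at a cost $O(\varepsilon)$ in $R$. The resulting convex set contains a ball near the zero portfolio. The reciprocal radius of this ball, the diameter of the set, and the gradients of $X$ and $R$ on it are bounded by numbers whose logarithms are polynomial in the input length and $\ln(1/\varepsilon)$. The ellipsoid method [3] now applies. □

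For Place pools and small stakes, (7) is the exact condition for concavity of $G$. Indeed, when $k=2$, all $s_j=0$ and $N>0$, a suitable $y$ with $\bar y=1$ makes every estimate above an equality with $L=0$. So $G$ is not concave in logarithmic coordinates near the zero portfolio if

$$0<(\rho B-b_W)(\rho B+\tau b_W)<\tau\Delta_W^2 .$$

## 5. COMPUTATION OF THE PORTFOLIO

We now impose the minimum dividend and drop the hypotheses of Section 4. The method is to fix approximately the few quantities responsible for non-concavity, as Vavasis [10] does for indefinite quadratic programs. The main point is to show that few are needed. Let $n$ be the total number of tickets.

**Theorem 3.** *Fix the number of pools, their parameters $\tau$ and $k$, and the minimum dividend $1+\delta>1$.*

(a) *Suppose that the public's stakes are known. In time polynomial in the input length and $1/\varepsilon$, one can find a portfolio with growth rate at least $R(P)-\varepsilon$ for every Kuhn-Tucker point $P$ at which all dividends, in all outcomes, exceed $1+\delta$. In particular it is within $\varepsilon$ of the optimum if some log-optimal portfolio has this property.*

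(b) *Without any condition on the dividends, a portfolio within $\varepsilon$ of the optimum can be found in time $n^{O(1/\varepsilon^2)}$ times a polynomial in the input length. Here the public's stakes may depend on the outcome in $\Omega$.*

The last provision covers money bet after the gambler has acted, since an outcome may specify the final state of the pools as well as the finishing order.

*Proof.* Scale so that $w=1$, assume $\varepsilon\le1/2$, and let $\tau_0$ be the smallest take. It suffices to obtain an error of $4\varepsilon$.

*Reduction to concave programs.* Multiply all stakes of a portfolio by $1-\varepsilon$. Each $u_j$ retains at least $1-\varepsilon$ of its value, and $N$ decreases by at most $\varepsilon\rho S$. A winning ticket pays

$$\max\bigl((1+\delta)s_j,\ \kappa s_j+Nu_j/k\bigr), \tag{9}$$

and $N>0$ whenever the second expression is the larger. The new payment is therefore at least $1-\varepsilon$ times the old, less $\varepsilon\rho S/k$. The unstaked funds become $1-\varepsilon$ times their old value, plus $\varepsilon$. Since $\sum\rho S\le1-\tau_0$, the new wealth is at least

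$$(1-\varepsilon)X+\varepsilon\tau_0 . \tag{10}$$

We shall construct a list of rational polytopes of portfolios. Each carries, for each outcome, a function $Y$ which is concave in the stakes and satisfies

$$0\le Y\le X+\varepsilon^2\tau_0 . \tag{11}$$

Each portfolio $P$ with which we must compete will lie in one of these polytopes and have $Y\ge X$ there.

Given such a list, maximise the concave function $E\ln(Y+\varepsilon\tau_0)$ to within $\varepsilon$ on each non-empty polytope by the ellipsoid method. Take the best point found and multiply its stakes by $1-\varepsilon$. By (10) and (11) the resulting wealth is at least $(1-\varepsilon)^2(Y+\varepsilon\tau_0)$. Its growth rate is thus at least

$$R(P)-\varepsilon+2\ln(1-\varepsilon)\ge R(P)-4\varepsilon .$$

*The polytopes.* Let $1/\eta$ be the least positive integer with

$$\sum_{\text{pools}}(k+1)(2+\delta)\eta\le\varepsilon^2\tau_0 ,$$

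so that $1/\eta=O(\varepsilon^{-2})$. In each pool choose a set $H$ of tickets, and multiples $\hat S$ and $\hat s_j$ $(j\in H)$ of $\eta$ in $[0,1]$. Impose

$$\hat S-\eta\le S\le\hat S,\qquad \hat s_j\le s_j\le\hat s_j+\eta\quad(j\in H).$$

Put $\hat M=B+\hat S$ and

$$\hat N=\rho\hat M-\kappa\Bigl(\sum_{j\in W\cap H}(b_j+\hat s_j)+\sum_{j\in W\setminus H}t_j\Bigr).$$

Then

$$0\le\rho(\hat M-M)\le\hat N-N\le(k+1)\eta . \tag{12}$$

*Part (a).* Let $Y$ be the wealth obtained by paying $\kappa s_j+\hat Nu_j/k$ on each winning ticket. In an equal-split pool take $H$ empty. Then $\hat N$ is a positive constant and the payments are concave.

In a profit-split pool put $c=\delta\rho/(1+\delta)$, and choose rational numbers $T_j$ of polynomial length with

$$\frac{c^2\hat M^2b_j}{2k^2}\le T_j^3\le\frac{c^2\hat M^2b_j}{k^2}.$$

Use all sets $H$ with at most $4k^2/(c^2\tau)$ elements, and add the linear constraints

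$$\hat N\ge c\hat M\ \text{ in every outcome},\qquad t_j\le T_j\quad(j\notin H). \tag{13}$$

The number of polytopes is polynomial in $n$ and $1/\varepsilon$, and (11) follows from (12) and (13).

To check concavity, move the stakes along a straight line with velocity $t_jy_j$, and put $V=\sum_W\beta_jy_j^2$. The second derivative of $\hat Nu_W$ is

$$-2\hat NV-2\Bigl(\sum_W\beta_jy_j\Bigr)\Bigl(\sum_{W\setminus H}t_jy_j\Bigr).$$

By the Cauchy-Schwarz inequality, the product of the two sums has absolute value at most

$$V\Bigl(k\sum_{W\setminus H}t_j^3/b_j\Bigr)^{1/2}\le c\hat MV\le\hat NV .$$

Hence $Y$ is concave.

Now let $P$ be a Kuhn-Tucker point with all dividends above $1+\delta$, and consider a profit-split pool. Averaging $N>\delta kt_j$ over $W$ gives $N>\delta t_W=\delta(\rho M-N)$, so $N>cM$.

We also have $s_jt_j\le b_jM/\tau$ for every ticket. Otherwise (4), with $N\le M$ and $1-\sigma\ge u_j/k$ for $j\in W$, would give $\partial G/\partial s_j<0$ in every outcome. This is impossible at a Kuhn-Tucker point with $s_j>0$. It follows that

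$$t_j^2=s_jt_j+b_jt_j\le 2b_jM/\tau .$$

Round $S$ up to obtain $\hat S$, and take $H=\{j:t_j>T_j\}$. For $j\in H$ we have $t_j^3>c^2M^2b_j/(2k^2)$, and hence $t_j>c^2\tau M/(4k^2)$. Thus $H$ has an allowed size. Round its stakes down to obtain the $\hat s_j$. Since $c\le\rho$, (12) gives $\hat N\ge c\hat M$. So $P$ lies in one of the polytopes, and $Y\ge X$ at $P$ because $\hat N\ge N$ and the minimum dividend is not in effect.

*Part (b).* Let $H$ contain all tickets. Only choices with $\sum\hat s_j\le1$ are needed, so there are $n^{O(1/\eta)}$ polytopes, and they cover all portfolios. In each outcome $\hat N$ is now constant on each polytope. Replacing $N$ by $\hat N$ in (9) increases the payment by at most $(k+1)\eta/k$, and gives

$$\max\bigl((1+\delta)s_j,\psi(s_j)\bigr),\qquad \psi(s)=\kappa s+\frac{\max(\hat N,0)}k\,\frac{s}{b_j+s}.$$

The function $\psi$ is concave and non-decreasing, with $\psi(0)=0$.

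If $\psi(\hat s_j)<(1+\delta)\hat s_j$, then $\hat s_j>0$ and, since $\psi(s)/s$ is non-increasing, the maximum equals $(1+\delta)s_j$ throughout the polytope. Otherwise the maximum lies between $\psi(s_j)$ and $\psi(s_j)+(1+\delta)\eta$, and we replace it by the latter. In either case we obtain a concave payment. The corresponding wealth satisfies $0\le X\le Y\le X+\varepsilon^2\tau_0$, as required. □

The exponents in Theorem 3 are large, and the result is a statement about complexity. For practical calculation Theorems 1 and 2 are the useful ones.

## 6. HARDNESS CAUSED BY MINUS POOLS

At the point where the minimum dividend takes effect, the payment on a ticket has a convex corner. An optimal stake near such a corner moves to one side or the other. We use one corner for each runner to encode the maximum cut problem, which is NP-hard for graphs in which every vertex has degree three [11].

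**Theorem 4.** *Consider a single profit-split pool with $k=2$, $\tau=1/5$, minimum dividend $21/20$, known public stakes and $L=w$. For races with $n+2$ runners, it is NP-hard to approximate the maximum of $R$ within $n^{-21}$. This holds even when all data have numerators and denominators bounded by a polynomial in $n$.*

*Proof.* Let $\Gamma$ consist of two disjoint copies of a given cubic graph. Let its vertices be $1,\dots,n$, and let $\mu$ be the size of its maximum cut. By using opposite signs on the two copies, we obtain a maximum cut $\chi\in\{\pm1\}^n$ with $\sum\chi_i=0$. It suffices to determine $\mu$ for large $n$. All implied constants below are absolute.

*The race.* The runners are the vertices, a favourite $f$ and one further runner. Put

$$K=n^{22},\qquad \gamma=n^{-8},\qquad w=n,\qquad B=\tfrac52K,$$

$$b_1=\dots=b_n=1,\qquad b_f=2K+\frac{4n-11}5 .$$

The further runner carries the rest of $B$. A pair of vertices $\{i,j\}$ is an outcome of weight 2 if it is an edge, and weight 1 otherwise. Each pair $\{f,i\}$ is an outcome of weight $\gamma$. Probabilities are proportional to weights.

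Let $J$ be the weighted sum of the values of $\ln X$. Then $J$ is $R$ multiplied by the total weight, which is at most $n^2$. The vertex pairs containing a given vertex have total weight $d=n+2$.

Write $s_i=1+y_i$ for $1\le i\le n$, and let $r=-\sum y_i\ge0$ be the money not staked on vertices. Note that

$$u_i=\frac12+\frac{y_i}4-\frac{y_i^2}{4(2+y_i)} . \tag{14}$$

In outcome $\{i,j\}$ we have $N=2K+O(n)$, so

$$X=K(u_i+u_j)+O(n). \tag{15}$$

In outcome $\{f,i\}$ we have $N\le\frac15-y_i$, with equality if $r=0$, and the favourite pays the minimum. Writing $y^-=\max(-y,0)$, we obtain

$$X\le\frac{21}{20}\left[(1+y_i)\Bigl(1+\frac{11\,y_i^-}{21(2+y_i)}\Bigr)+r\right], \tag{16}$$

again with equality if $r=0$. Put $J_0=\frac12nd\ln K+\gamma n\ln\frac{21}{20}$.

*Location of the optimum.* Apply $\ln v\le v-1$ to $X/K$ in (15), and use (14) with $2+y_i\le d$. Since the right side of (16) is $O(n)$, every portfolio satisfies

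$$J-J_0\le-\tfrac14dr-\tfrac14\|y\|^2+O(n^{-6}),$$

where $\|\cdot\|$ is the Euclidean norm. At $y=0$ we have $J-J_0=O(n^{-19})$. An optimal portfolio therefore has $\|y\|=O(n^{-3})$.

*Expansion near the optimum.* In this range,

$$\ln(u_i+u_j)=\frac{y_i+y_j}4-\frac5{32}(y_i^2+y_j^2)-\frac{y_iy_j}{16}+O(|y_i|^3+|y_j|^3).$$

Use $2\sum_{i<j}y_iy_j=r^2-\|y\|^2$ and put $A=(5n+9)/32$. The vertex pairs contribute to $J-J_0$ the amount

$$-\frac{dr}4-\frac{r^2}{32}-A\|y\|^2-\frac1{16}\sum_{ij\in\Gamma}y_iy_j+O\bigl(n^{-2}\|y\|^2+n^{-19}\bigr),$$

where the sum is over edges. Since $2\sum y_i^-=\sum|y_i|+r$, (16) shows that the other outcomes contribute at most

$$\frac{11\gamma}{84}\sum|y_i|+O\bigl(\gamma\|y\|^2+\gamma nr\bigr).$$

The term $-dr/4$ absorbs $O(\gamma nr)$. Put $\lambda=11\gamma/(168A)$, which has order $n^{-9}$. Then

$$J-J_0\le A\sum_i\bigl(2\lambda|y_i|-y_i^2\bigr)-\frac1{16}\sum_{ij\in\Gamma}y_iy_j+O\bigl(n^{-2}\|y\|^2+n^{-19}\bigr), \tag{17}$$

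with equality when $r=0$.

*Recovery of the cut.* Put $C=An-3n/32$. Taking $y=\lambda\chi$, with $\chi$ the balanced maximum cut, gives $r=0$ and

$$(J-J_0)/\lambda^2=C+\mu/8+O(1/n).$$

Conversely, write an optimal $y$ as $\lambda(\xi+e)$, where $\xi_i=\pm1$ and $\xi_iy_i=|y_i|$. Then $2\lambda|y_i|-y_i^2=\lambda^2(1-e_i^2)$. Since $\Gamma$ is cubic,

$$-\sum_{ij\in\Gamma}(\xi_i+e_i)(\xi_j+e_j)\le2\mu-\frac{3n}2+3\sum|e_i|+\frac32\|e\|^2 .$$

The error in (17) is $\lambda^2\,O(1/n+n^{-2}\|e\|^2)$, and $A-\frac3{32}-O(n^{-2})\ge\frac{5n}{32}$. Hence

$$\begin{aligned}(J-J_0)/\lambda^2&\le C+\frac\mu8+\sum_i\Bigl(\frac3{16}|e_i|-\frac{5n}{32}e_i^2\Bigr)+O(1/n)\\&\le C+\frac\mu8+\frac9{160}+O(1/n).\end{aligned}$$

As $9/160<1/8$, the ranges of the optimal value for different integers $\mu$ are separated by a constant multiple of $\lambda^2$. An error of $n^{-21}$ in $R$ is an error of at most $n^{-19}=o(\lambda^2)$ in $J$, so the approximation determines $\mu$. □

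The growth rate of a given portfolio can be evaluated to this accuracy in polynomial time. So, unless P = NP, the running time of Theorem 3(a) cannot be achieved in the generality of Theorem 3(b).

## 7. EXAMPLES

The first example shows that Theorem 2 applies to a wide range of races. The second shows what can happen outside it.

### 7.1. Place and Show with a 17% take

Let $\tau=0.17$ and measure money in each pool so that $B=1$. Suppose that the gambler stakes at most $L=0.02$, and that $b_W\le0.74$ for every possible set of placed runners. The left side of (7) decreases with $b_W$, so it exceeds $0.077$ for both $k=2$ and $k=3$.

If no runner holds more than 60% of the Place pool, the right side for that pool is less than $0.066$. If no runner holds more than 40% of the Show pool, the right side is less than $0.068$. In both cases $N\ge0.0866$ and every dividend exceeds $1.068$, so a minimum dividend of $1.05$ never takes effect in these pools.

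For such a race every local optimum of the model of [5], with these stake limits, is global, whatever the gambler's probabilities. This remains true when arbitrary fixed-odds bets and equal-split pools governed by (2) are added.

### 7.2. A false optimum

Consider a Place pool with $k=2$, $\tau=1/5$ and no minimum dividend, and let $w=L=1000$. There are seven runners, with

$$b_1=1215,\qquad b_2=\dots=b_6=4,\qquad b_7=360 .$$

The placed pair is $\{1,i\}$, where $i$ is equally likely to be any of $2,\dots,6$. Table 1 shows two portfolios, each of which has the same gain in all five outcomes.

| Portfolio | $s_1$ | $s_2,\dots,s_6$ | $s_7$ | $N$ | $G$ |
|---|---|---|---|---|---|
| $P$ | 135 | 0 | 0 | 30 | 3/2 |
| $P'$ | 0 | 2 | 0 | 63 | 5/2 |

TABLE 1. Two portfolios for a Place pool

At $P$ we have $1-\sigma=1/20$, and (4) gives

$$E\frac{\partial G}{\partial s_1}=0,\qquad E\frac{\partial G}{\partial s_i}=-\frac1{50}\quad(2\le i\le6),\qquad E\frac{\partial G}{\partial s_7}=-\frac{24}{25}.$$

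Since $X$ is the same in all outcomes at $P$, the derivatives of $R$ have the same signs. When only runner 1 is backed,

$$G=\frac12\Bigl(57-\frac{s_1}5\Bigr)\frac{s_1}{1215+s_1},$$

which is strictly concave. Thus $P$ is a strict local maximum of $R$, although $P'$ does better in every outcome.

At $P$ we have $\beta_1(D_1-1)=1/100=\tau/20$, while the corresponding value for the other placed runner is $15/4$. The threshold $\tau$ in Theorem 1(a) therefore cannot be replaced by $\tau/20$. We have not determined the best constant.
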